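\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Approximability of the Offline\\ Time-Optimal $k$-Server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the offline time-optimal $k$-server problem, $k$ resources serve a known
sequence of $N$ requests, and each step lasts as long as its longest movement.
When $k$ is part of the input, the problem is known to be strongly NP-hard on
the line. We show that it is also hard to approximate there within a polynomial
factor. There is an absolute constant $\delta>0$ such that, unless
$\mathrm{FPT}=\mathrm{W[1]}$, no polynomial-time algorithm has ratio
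$n^{\delta}$, where $n$ is the total number of points, resources and requests.
Assuming only $\mathrm{P}\ne\mathrm{NP}$, we exclude the ratio
$2^{(\log n)^{1-\varepsilon}}$ for every fixed $\varepsilon\in(0,1)$. Both
bounds hold on unweighted paths with pairwise distinct requests. On the
positive side, we give a polynomial-time
$O(\sqrt{k}\log^2(2kN))$-approximation for all finite metrics.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that several identical mobile resources must attend a known list of
locations in a prescribed order. They travel at the same speed and may move
together, so a stage ends when the longest of its movements is finished. A good
plan uses the time spent on one request to prepare other resources for later
requests. This paper asks how closely the minimum total duration can be
approximated in polynomial time.

The problem is the offline time-optimal $k$-server problem. In the classical
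$k$-server problem of Manasse, McGeoch and Sleator~\cite{mms}, all movements are
added up, and the offline optimum is computed by a minimum-cost
flow~\cite{ckpv}. The time model was studied, for online algorithms, by
Koutsoupias and Taylor~\cite{kt} and by Frei et al.~\cite{frei}. As noted
in~\cite{kt}, the two costs of a schedule differ by a factor of at most $k$. The
classical offline algorithm is therefore a $k$-approximation in the time model.

Lomachenko~\cite{lom} proved that the offline time model is strongly NP-complete
on finite subsets of the line, even with pairwise distinct requests, and asked
about approximation algorithms for this case. Strong NP-completeness is also
known for unweighted paths and for weighted trees of height at most three
(\cite{lomdam}; see the account in~\cite{feldman}). Feldman~\cite{feldman}
excluded exact polynomial-time algorithms on weighted stars under the
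Stearns--Hunt hypothesis. These statements all concern exact optimization.

We strengthen the theorem of~\cite{lom} to hardness of approximation. Let $n$ be
the total number of points, resources and requests. On unweighted paths with
pairwise distinct requests, it is NP-hard to approximate the optimum within
$2^{(\log n)^{1-\varepsilon}}$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, even the
ratio $n^\delta$, and hence $k^\delta$, is unattainable for some absolute
constant $\delta>0$ (Theorem~\ref{thm:hardness}). The same instances remain hard
if resources may stop at arbitrary real points.

The reduction uses a device from~\cite{lom}: a pair of nearby points that holds
only one resource forces a movement, and many such movements can share one step.
We arrange these pairs on three scales to encode a selection problem with two
stages. Its one-stage case is a form of Red-Blue Set Cover~\cite{carr}, and our
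NP-hardness argument for that case follows Dinur and Safra~\cite{ds}. The
polynomial gap uses both stages. The first fixes a fingerprint of a clique, and
the second opens it one edge at a time. Marx~\cite{marx} used hashing in a
related way to create gaps for monotone circuits. Our fingerprint is a
permutation of coordinates applied to a short vector, and its length does not
depend on the size of the clique. Guessing multiplicities so that only a
permutation remains unknown is an idea used by Cygan et al.~\cite{cygan}, and
our use of sums of fingerprints is modeled on self-correction~\cite{blr}.

We complement the lower bounds with an algorithm. On every finite metric, a
schedule for $N$ requests within a factor $O(\sqrt{k}\log^2(2kN))$ of the optimum
can be found in polynomial time (Theorem~\ref{thm:approx}). Thus, unless
$\mathrm{FPT}=\mathrm{W[1]}$, the best polynomial-time ratio lies between
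$n^{\delta}$ and $n^{1/2+o(1)}$, both on paths and on general metrics.

\section{Model}
\label{sec:model}

We use the model of~\cite{lom}. An instance consists of a finite metric space
$(X,d)$ with rational distances, an explicitly listed initial configuration
$C_0\colon[k]\to X$, and requests $r_1,\ldots,r_N\in X$. A schedule is a sequence
of configurations $C_1,\ldots,C_N\colon[k]\to X$ such that $C_t$ has a resource at
$r_t$. We fix one such resource and say that it \emph{serves} request $t$. The
duration of the schedule is
\[
  \sum_{t=1}^N\Delta_t,\qquad
  \Delta_t=\max_{i\in[k]}d\bigl(C_{t-1}(i),C_t(i)\bigr).
\]
The minimum duration is denoted by $\OPT$. A $\rho$-approximation is a
deterministic algorithm that returns a schedule of duration at most
$\rho\cdot\OPT$. The number $k$ is part of the input, and $n:=|X|+k+N$. An
unweighted path is a set of consecutive integers with the usual distance. We
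write $\log$ for the binary logarithm.

\section{Inapproximability on the Line}
\label{sec:hardness}

We reduce from an auxiliary problem, which we call \textsc{Two-Stage Union}. Its
input is a finite set $U$ and nonempty subsets
\[
  S(i,a,c,b)\subseteq U,\qquad i\in[m],\quad a,b\in[q],\quad c\in[p].
\]
Each \emph{agent} $i$ makes one \emph{primary choice} $a_i$ and, for each
\emph{phase} $c$, one \emph{secondary choice} $b_{i,c}$. The cost is
\[
  \sum_{c=1}^{p}\Bigl|\bigcup_{i=1}^m S(i,a_i,c,b_{i,c})\Bigr|,
\]
and $\tau$ denotes its minimum. Put $M:=p|U|$, so that $p\le\tau\le M$. Lists of
choices of different lengths can be padded to a common length $q$ by repetition.

We first encode this problem on the line. Section~\ref{sec:gap} then produces
instances with a large gap.

\subsection{Construction}

Define
\[
  W_1=M+1,\quad R_1=qW_1,\quad W_2=R_1(M+1),\quad R_2=qW_2,\quad
  W_3=R_2(R_1M+1).
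\]
The \emph{pair} $(i,a,b)$ consists of the point $(i-1)W_3+(a-1)W_2+(b-1)W_1$ and
the next integer. The $q$ pairs with the same $(i,a)$ form a \emph{cluster}, and
the $q$ clusters with the same $i$ form a \emph{block}. A cluster has diameter at
most $R_1$, and a block has diameter at most $R_2$. Different pairs are at
distance at least $M$, different clusters at distance at least $R_1M$, and
different blocks at distance at least $R_1R_2M$.

Each block has $2q^2$ points and receives $2q^2-1$ resources, all initially at
its leftmost point.

The request sequence consists of $R_2$ \emph{cycles}. A cycle consists of the
phases $1,\ldots,p$, and each phase consists of $R_1$ \emph{sweeps}. A sweep
contains one \emph{test} for each $e\in U$, in a fixed order. In phase $c$, the
test of $e$ \emph{involves} the pairs $(i,a,b)$ with $e\in S(i,a,c,b)$.

To define the requests of a test, we keep one point of every pair \emph{marked},
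initially the left one. A test first requests the marked points of all involved
pairs, and then their unmarked points. After the test, the mark of each involved
pair passes to its other point. A test that involves no pair is empty.

\subsection{Correctness of the Reduction}

\begin{lemma}
\label{lem:forward}
There is a schedule of duration at most $3R_1R_2\tau$ that uses only the points
of the pairs.
\end{lemma}

\begin{proof}
Fix optimal choices. During phase $c$, call the pairs $(i,a_i,b_{i,c})$ selected.
At the start of every test we keep all points occupied, except for the unmarked
point of each selected pair.

This configuration is established at the first request of each phase, which is a
marked point. At the very first request, this takes time at most $R_2$. Later it
suffices to move at most one resource inside each cluster $(i,a_i)$, which takes
time at most $R_1$.

A test that involves no selected pair needs no movement. In any other test, at
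the first request to an unmarked point, we move the resource of every involved
selected pair to the other point of its pair. This takes one unit of time, serves
the rest of the test, and restores the invariant. The tests of one cycle thus
take time $R_1\tau$. The total is at most $R_2+R_2(pR_1+R_1\tau)\le3R_1R_2\tau$.
\end{proof}

\begin{lemma}
\label{lem:reverse}
Every schedule has duration at least $R_1R_2\tau$, even if the resources may
occupy arbitrary real points.
\end{lemma}

\begin{proof}
The duration of a cycle, sweep or test is the sum of $\Delta_t$ over its
requests. Suppose that the total duration is less than $R_1R_2\tau\le R_1R_2M$.
Then no resource serves a request outside its initial block.

Some cycle has duration less than $R_1\tau\le R_1M$. During this cycle, each
resource serves at most one cluster. Block $i$ has only $2q^2-1$ resources, so
some cluster $(i,a_i)$ is served by at most $2q-1$ resources during the cycle.

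In each phase $c$ of this cycle, take a sweep of minimum duration $F_c$. Then
$\sum_cF_c<\tau\le M$. During the chosen sweep, each resource therefore serves at
most one pair. Hence, for every $i$, some pair $(i,a_i,b_{i,c})$ is served by a
single resource throughout the sweep. Every test involving this pair requests
both of its points, and so has duration at least $1$. It follows that
\[
  F_c\ge\Bigl|\bigcup_iS(i,a_i,c,b_{i,c})\Bigr|.
\]
The choices $a_i$ do not depend on $c$. Summing over $c$ gives
$\sum_cF_c\ge\tau$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:transfer}
From an instance of \textsc{Two-Stage Union}, one can compute in polynomial time
a number $\kappa>0$ and an instance on an unweighted path, with pairwise distinct
requests, such that
\[
  \kappa\tau\le\OPT\le7\kappa\tau.
\]
These bounds also hold if the resources may occupy arbitrary real points.
\end{lemma}

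\begin{proof}
In the construction above, multiply all coordinates by $2N^2$, and then shift
request $t$ to the right by $t$. The requests become pairwise distinct. Let $X$
consist of all integers from $0$ to the largest coordinate used. All coordinates,
as well as $k$ and $N$, are bounded by a fixed polynomial in $m,q,p,|U|$.

A schedule for the scaled, unshifted requests becomes a schedule for the shifted
requests if, in each $C_t$, we displace the serving resource by $t$. On the real
line, the opposite displacement gives the converse. Each $\Delta_t$ changes by at
most $N$. Lemmas~\ref{lem:forward} and~\ref{lem:reverse} give
\[
  2N^2R_1R_2\tau-N^2\le\OPT\le6N^2R_1R_2\tau+N^2,
\]
so we may take $\kappa=N^2R_1R_2$.
\end{proof}

\subsection{A Polynomial Gap}
\label{sec:gap}

We start from \textsc{Clique}, which is W[1]-complete when parameterized by the
size of the clique~\cite{df}. Let $G=(V,E)$ be a simple graph with $v\ge8$
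vertices and at least one edge, and let $2\le K\le v$ be the required size. Put
\[
  s:=500\lceil\log v\rceil,\qquad \Omega:=\mathbb{F}_2^{\,s}.
\]

Assign to each vertex a \emph{word} in $\{0,1,2\}^s$ so that any two words agree
in at most $2s/5$ positions. By Hoeffding's inequality, a random word agrees with
a fixed word in more than $2s/5$ positions with probability at most
$\exp(-2s/225)<1/v$. The words can therefore be chosen greedily, in time
polynomial in $3^s=v^{O(1)}$. Let $I(w,g)$ be the set of positions at which the
word of $w$ has the symbol $g$.

A \emph{table} is a $K\times s$ matrix over $\{0,1,2\}$ whose columns are in
lexicographic order. It is determined by the multiplicities of its columns, so
there are at most $(s+1)^{3^K}$ tables. We build one instance of
\textsc{Two-Stage Union} for each table. Let $J(j,g)$ be the set of positions at
which row $j$ of the table has the symbol $g$. For $j\in[K]$, $w\in V$ and
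$x,y\in\Omega$, define the \emph{certificate}
\[
  Q(j,w,x,y)=\bigl\{(j,g,w,z,\,y|_{I(w,g)}) :\ g\in\{0,1,2\},\ z\in\Omega,\
  z|_{J(j,g)}=x|_{J(j,g)}\bigr\}.
\]
Informally, it supports the claim that $w$ is the $j$th vertex of a clique with
fingerprint $(x,y)$. The instance is as follows.
\begin{itemize}
\item The agents are the pairs $(x,y')\in\Omega^2$.
\item The primary choices are the pairs $(x',y)\in\Omega^2$.
\item The phases are the triples $(\theta,j,j')$ with $\theta\in\{0,1\}$ and
  $1\le j<j'\le K$.
\item The secondary choices are the ordered pairs $(w,w')$ of adjacent vertices.
\end{itemize}
The set associated with these data is
\[
  \{(x',y')\}\ \cup\ Q(j,w,\,x+\theta x',\,y+\theta y')\ \cup\
  Q(j',w',\,x+\theta x',\,y+\theta y'),
\]
and $U$ is the union of all these sets. The instance is built in time $v^{O(1)}$,
where the exponent does not depend on $K$.

\begin{lemma}
\label{lem:complete}
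If $G$ has a clique of size $K$, then $\tau\le7K^2\,2^s$ for some table.
\end{lemma}

\begin{proof}
Write the words of a clique $w_1,\ldots,w_K$ as the rows of a matrix, and sort the
columns to obtain a table. Let $\pi\colon\Omega\to\Omega$ be the permutation of
coordinates that undoes the sorting. It carries the positions $J(j,g)$ to the
positions $I(w_j,g)$. Thus $\pi(z)|_{I(w_j,g)}$ depends only on $z|_{J(j,g)}$.

Agent $(x,y')$ chooses $x'=\pi^{-1}(y')$ and $y=\pi(x)$. In phase $(\theta,j,j')$
it chooses $(w_j,w_{j'})$. Since $\pi$ is linear,
$y+\theta y'=\pi(x+\theta x')$. Every element used in this phase is therefore of
the form $(\pi^{-1}(y'),y')$, or of the form
\[
  \bigl(l,g,w_l,z,\,\pi(z)|_{I(w_l,g)}\bigr),\qquad
  l\in\{j,j'\},\quad g\in\{0,1,2\},\quad z\in\Omega.
\]
There are at most $7\cdot2^s$ such elements, and fewer than $K^2$ phases.
\end{proof}

For the converse, fix any table and any choices of cost at most $v2^s$. Let $Z$
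be the union of all chosen sets over all phases, so that $|Z|\le v2^s$. Call
$(x,y)\in\Omega^2$ \emph{ambiguous} if $Z$ contains both $Q(j,w,x,y)$ and
$Q(j,w',x,y)$ for some $j$ and some $w\ne w'$.

\begin{lemma}
\label{lem:ambiguous}
There are sets $A,B\subseteq\Omega$ with $|A|\le6v^{-2}2^s$ and
$|B|\le v^{45}2^{2s/5}$ such that every ambiguous pair $(x,y)$ has $x\in A$ or
$y\in B$.
\end{lemma}

\begin{proof}
Fix a tuple $(j,w,w',g,g')$ with $w\ne w'$ and $g\ne g'$, and put
$D=I(w,g)\cap I(w',g')$. For $x\in\Omega$, define two subsets of
$\mathbb{F}_2^{D}$:
\[
  P(x)=\{\eta|_D:(j,g,w,x,\eta)\in Z\},\qquad
  P'(x)=\{\eta|_D:(j,g',w',x,\eta)\in Z\}.
\]
Five-tuples enter $Z$ only as parts of whole certificates. Hence $P(x)$ depends
only on $x|_{J(j,g)}$, and $P'(x)$ depends only on $x|_{J(j,g')}$. These two sets
of positions are disjoint. For uniformly random $x$, the sets $P(x)$ and $P'(x)$
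are therefore independent. Each has expected size at most $|Z|/2^s\le v$.

Call $\xi\in\mathbb{F}_2^D$ \emph{popular} for the tuple if
$\Pr[\xi\in P(x)]\ge v^{-6}$. There are at most $v^7$ popular strings. By
independence,
\[
  \Pr[P(x)\cap P'(x)\text{ contains an unpopular string}]
  \le\sum_\xi v^{-6}\Pr[\xi\in P'(x)]\le v^{-5}.
\]
Let $A$ be the set of all $x$ for which this event occurs for some tuple. There
are at most $6v^3$ tuples, which gives the bound on $|A|$.

Let $B$ be the set of all $y$ with the following property: for some $j$ and some
$w\ne w'$, each of the six restrictions $y|_{I(w,g)\cap I(w',g')}$ with $g\ne g'$
is popular for its tuple. These restrictions cover all positions at which the
words of $w$ and $w'$ differ, and at most $2s/5$ positions remain. Thus
$|B|\le v^3(v^7)^6\,2^{2s/5}$.

Finally, let $(x,y)$ be ambiguous because of $j,w,w'$. For each of the six
corresponding tuples, $y|_D\in P(x)\cap P'(x)$. If $x\notin A$, all six
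restrictions are popular, and so $y\in B$.
\end{proof}

\begin{lemma}
\label{lem:sound}
If $\tau\le v2^s$ for some table, then $G$ has a clique of size $K$.
\end{lemma}

\begin{proof}
Take $Z,A,B$ as above, and pick an agent $(x,y')$ uniformly at random. Consider
three events:
\begin{enumerate}
\item $y'\in B+B$;
\item $x\in A$;
\item $x+x'\in A$ for some $x'$ with $(x',y')\in Z$.
\end{enumerate}
The first has probability at most $|B|^2/2^s\le v^{90}2^{-s/5}\le v^{-10}$. The
second has probability at most $6v^{-2}$. The expected number of vectors $x'$
with $(x',y')\in Z$ is at most $v$, and $x$ is independent of $y'$. So the third
event has probability at most $6/v$. Since $v\ge8$, some agent avoids all three
events.

Let $(x',y)$ be the primary choice of this agent. Then $(x',y')\in Z$, so neither
$x$ nor $x+x'$ lies in $A$. Since $y'\notin B+B$, at least one of $y$ and $y+y'$
lies outside $B$. By Lemma~\ref{lem:ambiguous}, there is $\theta\in\{0,1\}$ such
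that $(x+\theta x',y+\theta y')$ is not ambiguous.

For each $j$, there is thus at most one vertex $w_j$ with
$Q(j,w_j,x+\theta x',y+\theta y')\subseteq Z$. In phase $(\theta,j,j')$, the agent
chooses two adjacent vertices and puts both of their certificates into $Z$. Hence
$w_j$ and $w_{j'}$ exist and are adjacent for all $j<j'$.
\end{proof}

For NP-hardness we use the following theorem of Dinur et al.~\cite{dfkrs}; see
also \cite[Theorem~1.5]{dhk}. For every fixed $\varepsilon'\in(0,1)$, every
language in NP has a polynomial-time nonadaptive PCP verifier with these
parameters on inputs of length $\nu$. It uses $O(\log\nu)$ random bits, makes a
constant number of queries, and has perfect completeness. Its soundness error is
$\gamma=2^{-(\log\nu)^{1-\varepsilon'}}$, and its alphabet has size polynomial in
$1/\gamma$.

\begin{theorem}
\label{thm:hardness}
Consider the offline time-optimal $k$-server problem on unweighted paths, with
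pairwise distinct requests and with $k$ part of the input.
\begin{enumerate}
\item[(i)] There is an absolute constant $\delta>0$ such that the problem has no
  polynomial-time $n^\delta$-approximation unless $\mathrm{FPT}=\mathrm{W[1]}$.
\item[(ii)] For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate
  within $2^{(\log n)^{1-\varepsilon}}$.
\end{enumerate}
Both statements remain true if the resources may stop at arbitrary real points.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:transfer} to the instance built from each table. The
resulting instances satisfy $n\le v^C$ for an absolute constant $C$. Put
$\delta=1/(2C)$, and suppose that a polynomial-time $n^\delta$-approximation
exists. On these instances its ratio is at most $\sqrt v$.

If $\sqrt v<49K^2$, solve \textsc{Clique} by exhaustive search, in time depending
only on $K$. Otherwise run the approximation for every table, and accept if some
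returned schedule has duration at most $\kappa v2^s$, where $\kappa$ belongs to
the instance in question. If $G$ has a clique of size $K$, then by
Lemma~\ref{lem:complete} some returned duration is at most
\[
  \sqrt v\cdot7\kappa\cdot7K^22^s\le\kappa v2^s.
\]
If $G$ has no such clique, then Lemma~\ref{lem:sound} gives
$\OPT\ge\kappa\tau>\kappa v2^s$ for every table. The answer is therefore correct.
Since $s=O(\log v)$, the number of tables is at most $(s+1)^{3^K}\le f(K)\,v$ for
a computable function $f$. Thus \textsc{Clique} is fixed-parameter tractable.

(ii) Take the verifier for an NP-complete language with
$\varepsilon'=\varepsilon/2$. Let $\ell$ be its number of queries and $m$ its
number of random strings. Let $V_i$ be the set of positions queried on string $i$,
and let $\deg(x)$ be the number of $i$ with $x\in V_i$. If some string admits no
accepting assignment, the input is a no-instance, so assume otherwise.

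Create one phase, and one agent for each string $i$. Its primary choices are the
accepting assignments $a$ to $V_i$. For every secondary choice, its set is
\[
  \{(x,a(x),j):x\in V_i,\ 1\le j\le\deg(x)\}.
\]
This instance has polynomial size. Given choices for all agents, let $\Lambda(x)$
be the set of values assigned to $x$. Their cost is
\[
  \sum_x\deg(x)|\Lambda(x)|=\sum_{i=1}^m\sum_{x\in V_i}|\Lambda(x)|.
\]
For a yes-instance, a correct proof gives $\tau\le\ell m$.

For a no-instance, write $\tau=gm$ and take optimal choices. At least half of the
strings $i$ satisfy $\sum_{x\in V_i}|\Lambda(x)|\le2g$. Choose the symbol at each
queried position $x$ independently and uniformly from $\Lambda(x)$. The verifier
then accepts with probability at least $\frac12(2g)^{-\ell}$. Hence
$g\ge\frac12(2\gamma)^{-1/\ell}$.

The values of $\tau$ in the two cases are thus separated by a factor
$2^{\Omega((\log\nu)^{1-\varepsilon/2})}$. Lemma~\ref{lem:transfer} loses a factor
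of $7$ and gives $n\le\nu^{O(1)}$. For large $\nu$, the remaining gap exceeds
$2^{(\log n)^{1-\varepsilon}}$.

The last assertion follows from the last assertion of Lemma~\ref{lem:transfer}.
\end{proof}

\section{An Approximation Algorithm: General Metrics}
\label{sec:positive}

Now let $(X,d)$ be any finite metric, and put $h:=\lceil\sqrt k\,\rceil\le k$. The
algorithm first serves the requests with $h$ additional resources, losing a factor
of about $k/h$. It then removes these resources, at a further cost of about
$h\cdot\OPT$.

We begin by normalizing the distances. Compute the optimum $S$ of the classical
distance model~\cite{ckpv}, so that $S/k\le\OPT\le S$. If $S=0$, no movement is
needed. Otherwise multiply all distances by $kN/S$, which puts the optimum in
$[N,kN]$, and round them up to integers. The result is a metric, and the duration
of each schedule grows by at most $N$. At the loss of a factor of $2$, we may
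assume that the distances are integers and that the optimum is an integer
$L\in[N,(k+1)N]$.

We try all these values of $L$ and return the best schedule found. A run is
discarded if it exceeds the iteration bound below or if one of its steps fails. It
suffices to analyze the correct value. For the analysis, fix an optimal schedule.
Let $\Delta^*=(\Delta^*_1,\ldots,\Delta^*_N)$ be its transition durations, let
$T^*_t=\sum_{u\le t}\Delta^*_u$, and let $\beta_t$ be its resource serving request
$t$.

An \emph{event} is one of the $k$ initial positions, with index $0$, or a request
$r_t$, with index $t$. Given numbers $0=T_0\le\dots\le T_N$, say that an event with
index $t$ \emph{precedes} an event with index $t'$ if $t<t'$ and their distance is
at most $T_{t'}-T_t$. By the triangle inequality, this is a strict partial order.
Put $\mu:=1+\lfloor\log L\rfloor$.

\begin{lemma}
\label{lem:clock}
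In polynomial time, one can find numbers $T_t$ with $T_0=0$, $T_t-T_{t-1}\ge1$ and
$T_N\le9\mu\sqrt k\,L$, together with a partition of the events into at most $k+h$
chains.
\end{lemma}

\begin{proof}
We use a perceptron iteration, with the standard analysis~\cite{novikoff}.
Maintain a vector $z\in\mathbb{Q}_{\ge0}^N$, initially zero. Set
\[
  x=\frac{8\mu kL}{h}\cdot\frac{z}{\|z\|_1},
\]
with $x=0$ if $z=0$, and order the events using the partial sums of $x$. Bipartite
matching gives a minimum chain partition and an antichain of the same
size~\cite{fulkerson}. If there are at most $k+h$ chains, return them with
$T_t=t+\sum_{u\le t}x_u$. They remain chains, and
$T_N\le N+8\mu kL/h\le9\mu\sqrt k\,L$.

Otherwise take an antichain $Y$ of exactly $k+h$ events. For $e\in Y$ and an
integer $0\le a<\mu$, let $I_{e,a}=(t',t]$, where $t$ is the index of $e$, and $t'$
is the least index of an event of $Y$ at distance less than $2^{a+1}$ from $e$.
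This interval may be empty. Define
\[
  c=\sum_{e\in Y}\sum_{a=0}^{\mu-1}2^{-a}\,\mathbf{1}_{I_{e,a}}\in[0,4k]^N.
\]
Since $Y$ is an antichain, the sum of $x$ over $I_{e,a}$ is less than $2^{a+1}$.
Hence $c\cdot x\le2\mu(k+h)\le4\mu k$.

The optimal schedule distributes the events among $k$ resources. So at least $h$
events $e\in Y$ share a resource with an earlier event of $Y$. The distance between
two such events is positive, because they are incomparable, and it is at most $L$.
It therefore lies in $[2^a,2^{a+1})$ for some $0\le a<\mu$. Then $I_{e,a}$ contains
all transitions between the two events, and the sum of $\Delta^*$ over it is at
least $2^a$. Thus $c\cdot\Delta^*\ge h$.

The vector $y=c-\frac{h}{2L}\mathbf{1}$ consequently satisfies
\[
  y\cdot z\le0,\qquad y\cdot\Delta^*\ge h/2,\qquad \|y\|_2^2\le16k^2N.
\]
Replace $z$ by the coordinatewise maximum of $z+y$ and $0$, and repeat. After $j$
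updates, $z\cdot\Delta^*\ge jh/2$ and $\|z\|_2^2\le16jk^2N$. Since
$\|\Delta^*\|_2\le L$, the Cauchy--Schwarz inequality gives $j\le64k^2L^2N/h^2$.
All entries of $z$ are multiples of $1/(2^\mu L)$, so the running time is
polynomial.
\end{proof}

Let $\lambda$ be the least integer with $2^\lambda>\max(T_N,L)$. Then
$\lambda=O(\log(2kN))$. The \emph{level} of step $t$ is the largest integer $a$
with $\lfloor T_{t-1}/2^a\rfloor\ne\lfloor T_t/2^a\rfloor$. It lies between $0$ and
$\lambda-1$, and at most $T_N/2^a$ steps have level at least $a$.

We let an imaginary resource, called a \emph{guide}, follow each chain. Guide
$i\in[k]$ follows the chain of the $i$th initial position. The others are
\emph{extra} guides and start at the first points of their chains. Adding
stationary guides if necessary, we have exactly $h$ extra guides. Between
consecutive events of its chain, with indices $t<t'$, a guide moves once, at a step
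of maximum level in $(t,t']$. Write $A_t(\alpha)$ for the position of guide
$\alpha$ after step $t$. Let $\alpha_t$ be the guide whose chain contains request
$t$, so that $A_t(\alpha_t)=r_t$.

For every guide $\alpha$ and every integer $a\ge0$,
\begin{equation}
\label{eq:slow}
  \lfloor T_t/2^a\rfloor=\lfloor T_{t'}/2^a\rfloor
  \quad\Longrightarrow\quad d\bigl(A_t(\alpha),A_{t'}(\alpha)\bigr)\le2^a.
\end{equation}
Indeed, take the maximal interval of indices around $t$ and $t'$ on which
$\lfloor T/2^a\rfloor$ is constant. A move between $t$ and $t'$ occurs at a step of
level below $a$. By the choice of this step, the two events joined by the move both
lie in the interval. The move is no longer than the increase of $T$ between these
events, and these increases add up to less than $2^a$.

The real resources will accompany $k$ of the guides, leaving $h$ guides vacant. We
record the vacancies in a layered graph. For each $t=0,\ldots,N$ in turn, it has
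the layers
\[
  (t,\lambda,\downarrow),\ldots,(t,1,\downarrow),\quad(t),\quad
  (t,1,\uparrow),\ldots,(t,\lambda,\uparrow).
\]
Every layer has one vertex for each guide, except that layer $(t)$ omits $\alpha_t$
when $t\ge1$. An arc leads from each vertex to the vertex of the same guide in the
next layer, if it exists. Inside the layers $(t,a,\downarrow)$ and
$(t,a,\uparrow)$, an undirected edge joins $\alpha$ and $\alpha'$ whenever
$d(A_t(\alpha),A_t(\alpha'))\le3\cdot2^a$. Each of these two layers has
\emph{price} $3\cdot2^a$. The layers $(t)$ have no edges and have price zero.

Call a set $\cO$ of layers \emph{sufficient} if there are $h$ vertex-disjoint paths
from the extra guides in the first layer to the last layer that use undirected
edges only in layers of $\cO$.

\begin{lemma}
\label{lem:realize}
From a sufficient set $\cO$, one can compute in polynomial time a schedule of
duration at most $\price(\cO)+2\lambda T_N$.
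\end{lemma}

\begin{proof}
Find the paths by a maximum flow. Between two consecutive layers, declare the $h$
guides whose arcs are used vacant, and keep one resource with every other guide.
Before the first layer the extra guides are vacant, so the resources are at $C_0$.

Suppose that a path visits $\alpha^0,\ldots,\alpha^j$ inside one layer. On entering
the layer, $\alpha^0$ is vacant, and by disjointness $\alpha^1,\ldots,\alpha^j$ are
not. Move the resource of $\alpha^l$ to $\alpha^{l-1}$ for $l=1,\ldots,j$. For all
paths together, this takes time at most the price of the layer.

Between the layers with indices $t-1$ and $t$, the resources follow their guides.
By~\eqref{eq:slow}, this takes time at most $2^{a+1}$ if step $t$ has level $a$.
The sum over all steps is at most $2\lambda T_N$.

For $t\ge1$, let $C_t$ be the configuration at layer $(t)$. Guide $\alpha_t$ is not
vacant there, so $C_t$ covers $r_t$. By the triangle inequality, merging the
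movements between consecutive requests into one transition does not increase the
duration.
\end{proof}

For $\Theta\in\{T,T^*\}$, let $\cO(\Theta)$ consist of the layers
$(t-1,a,\uparrow)$ and $(t,a,\downarrow)$ for all $t\in[N]$ and $a\in[\lambda]$
with $\lfloor\Theta_{t-1}/2^{a-1}\rfloor\ne\lfloor\Theta_t/2^{a-1}\rfloor$. For each
$a$ there are at most $\Theta_N/2^{a-1}$ such steps, so
\begin{equation}
\label{eq:price}
  \price(\cO(\Theta))\le12\lambda\Theta_N.
\end{equation}
Let $\cO_0$ consist of $\cO(T)$ and all layers $(0,a,\downarrow)$. The algorithm
knows $\cO_0$, but it does not know $\cO(T^*)$.

\begin{lemma}
\label{lem:exists}
The set $\cO_0\cup\cO(T^*)$ is sufficient.
\end{lemma}

\begin{proof}
For $0\le a\le\lambda$, an \emph{$a$-epoch} is a maximal interval of
$\{0,\ldots,N\}$ on which both $\lfloor T/2^a\rfloor$ and $\lfloor T^*/2^a\rfloor$
are constant. We distinguish epochs with different $a$ even when they coincide as
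intervals. The epochs form a tree. Its root is the single $\lambda$-epoch, and its
leaves are the $0$-epochs, which are singletons because $T_t-T_{t-1}\ge1$.

For an epoch $I$, define a bipartite graph $G_I$ between the guides and the
resources of the optimal schedule. It has the edge $\alpha_t\beta_t$ for each
$t\in I\setminus\{0\}$. If $0\in I$, it also joins guide $i$ to resource $i$ for
each $i\in[k]$. The two ends of an edge occupy the same point at some index in $I$.
Within an $a$-epoch, an optimal resource moves by at most $2^a$, and so does a
guide, by~\eqref{eq:slow}. Hence, if $I$ is an $a$-epoch, two guides with a common
neighbor in $G_I$ are adjacent in the layers $(t,a,\downarrow)$ and
$(t,a,\uparrow)$ for every $t\in I$.

From the root downward, we choose a maximum matching $M_I$ of $G_I$ and a set $H_I$
of $h$ guides not covered by $M_I$. At the root, match guide $i$ to resource $i$ for
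all $i\in[k]$, and take the extra guides.

Let $J$ be a child of the $a$-epoch $I$, and take any maximum matching $M_J$ of
$G_J\subseteq G_I$. From each guide in $H_I$, follow the maximal path whose edges
belong alternately to $M_J$ and $M_I$, starting with $M_J$. The path may have length
zero. It cannot end at an optimal resource, since it would then augment $M_I$ in
$G_I$. So it ends at a guide not covered by $M_J$. Each such path is a component of
$M_I\cup M_J$ and contains only one guide of $H_I$, so the paths are disjoint. Let
$H_J$ be the set of their final vertices. Omitting the optimal resources from the
paths, we obtain $h$ disjoint paths between $H_I$ and $H_J$ in both layers
$(t,a,\downarrow)$ and $(t,a,\uparrow)$, for every $t\in I$.

We now join these paths. In the layers $(0,\lambda,\downarrow),\ldots,
(0,1,\downarrow)$, descend from the set of the root to the set of the leaf $\{0\}$.
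For $t\ge1$, let $a$ be the least number such that $t-1$ and $t$ lie in the same
$a$-epoch. Ascend to the set of this epoch in the layers
$(t-1,1,\uparrow),\ldots,(t-1,a,\uparrow)$. Then descend to the set of the leaf
$\{t\}$ in the layers $(t,a,\downarrow),\ldots,(t,1,\downarrow)$. Cross all other
layers without using edges.

For $1\le b\le a$, the indices $t-1$ and $t$ lie in different $(b-1)$-epochs. So the
layers used for this ascent and descent belong to $\cO(T)\cup\cO(T^*)$. Finally, for
$t\ge1$, the graph of the leaf $\{t\}$ has the single edge $\alpha_t\beta_t$. Its
maximum matching covers $\alpha_t$, so the paths avoid the vertex missing from layer
$(t)$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
In polynomial time, one can find a sufficient set of price at most
\[
  \price(\cO_0)+24h(1+\ln h)\lambda L.
\]
\end{lemma}

\begin{proof}
Start with $\cO=\cO_0$, and call the layers outside $\cO$ closed. Form the usual
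unit-capacity network for vertex-disjoint paths. Each vertex $u$ becomes an arc
$u^-\to u^+$, and an edge $uw$ in a layer of $\cO$ becomes the arcs $u^+\to w^-$ and
$w^+\to u^-$. Keep the arcs between layers, join a source to the extra guides in the
first layer, and join the last layer to a sink. Let $f$ be a maximum flow consisting
of $i$ disjoint paths. If $i=h$, we are done. Otherwise note that $f$ uses exactly
$i$ vertices of each closed layer.

Add a \emph{jump} $u^+\to w^-$ whenever a closed layer contains a path from $u$ to
$w\ne u$ none of whose inner vertices is used by $f$. The cost of a jump is the price
of its layer. All other arcs have cost zero.

Consider the $h$ paths of Lemma~\ref{lem:exists}. In each closed layer where they use
edges, cut their subpaths at the inner vertices used by $f$. This gives at most
$h+i\le2h$ pieces of positive length, and each can be replaced by a jump. All these
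layers belong to $\cO(T^*)$. By~\eqref{eq:price}, we obtain a flow $f^*$ of value $h$
and cost at most $24h\lambda L$.

The difference $f^*-f$ decomposes into $h-i$ augmenting paths and some cycles in the
residual network of $f$. Since $f$ uses no jumps, all residual costs are nonnegative.
A cheapest augmenting path therefore costs at most $24h\lambda L/(h-i)$.

Find such a path, and add the layers of its jumps to $\cO$. The price grows by at most
the cost of the path. Each jump can now be replaced by a walk through vertices not
used by $f$, and all arcs of this walk are residual. So the new network, without any
jumps, has an augmenting walk, and the maximum flow increases. Repeat the procedure.
Each value $i<h$ occurs at most once, and $\sum_{i=0}^{h-1}1/(h-i)\le1+\ln h$.
\end{proof}

\begin{theorem}
\label{thm:approx}
On arbitrary finite metrics, the offline time-optimal $k$-server problem with $N\ge1$
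requests has a polynomial-time $O(\sqrt k\log^2(2kN))$-approximation.
\end{theorem}

\begin{proof}
Compute $T$ and the guides by Lemma~\ref{lem:clock}, a sufficient set by
Lemma~\ref{lem:greedy}, and a schedule by Lemma~\ref{lem:realize}.
By~\eqref{eq:price}, $\price(\cO_0)\le12\lambda T_N+6\cdot2^\lambda$. The duration of
the schedule is therefore at most
\[
  14\lambda T_N+6\cdot2^\lambda+24h(1+\ln h)\lambda L.
\]
Here $T_N\le9\mu\sqrt k\,L$, $2^\lambda\le2\max(T_N,L)$ and $h\le2\sqrt k$, while
$\mu$, $\lambda$ and $1+\ln h$ are all $O(\log(2kN))$. The duration is thus
$O(\sqrt k\log^2(2kN))\cdot L$. Undoing the normalization loses a factor of at
most $2$.
\end{proof}

\section{Conclusion}

Unless $\mathrm{FPT}=\mathrm{W[1]}$, every polynomial-time algorithm for parallel
relocation loses a fixed polynomial factor, even on an unweighted path. On the other
hand, a factor of $\sqrt k$ suffices on every finite metric, up to logarithmic terms.
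The constant $\delta$ given by our proof is small, and the best exponent is not
determined. We also do not know whether a polynomial lower bound follows from
$\mathrm{P}\ne\mathrm{NP}$ alone, or whether the dependence on $N$ can be removed from
the approximation ratio.

\end{document}
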